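# Grokking Has a Direction: Symmetry Thresholds for Minimum-Norm Networks on Latin Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A Latin square is a set of triples (row, column, symbol), and a network can be trained to predict any one coordinate from the other two. All of these tasks contain the same information. We prove that the minimum-norm endpoints of a ReLU network with learned embeddings can nevertheless solve one and fail on another. The cause is an asymmetry in how they use the symmetries of a square of order $q$. (1) An abelian symmetry group that fixes the symbols makes every endpoint generalise once its order exceeds a fixed power of $\log q$. (2) For a group that fixes the rows, the threshold is $q^{1/2+o(1)}$. Below it there are squares on which every endpoint has polynomially small or negative margin on almost all held-out cells, at any fixed observation fraction. Consequently there are quasigroups whose right division is learned from 1% of the table, while their multiplication is not learned with any appreciable margin from 99%. The proof rests on a structure theorem for endpoints that memorise: their output classes share only about $q^{3/2}$ bits.

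## 1 Introduction

A network *groks* when it generalises long after fitting its training data (Power et al., 2022). Gu et al. (2026) set the delay aside and ask which Latin squares make every minimum-norm interpolator, or *endpoint*, generalise. They prove that abelian group tables do, and that a uniformly random Latin square cannot be learned by any method. In the first case a cheap network computes the whole table. In the second the observations say almost nothing about the missing cells.

Neither case shows what norm minimisation can miss. We therefore ask: *when the observations do determine the table, must the endpoints find it?*

Symmetry gives a clean test, and has been proposed as the driver of grokking (Hwang and Park, 2026). Suppose a group of order $h$ permutes the triples of a Latin square freely. Every entry then appears in $h$ equivalent forms. As $h\to\infty$, a random mask of fixed density sees some form of almost every entry. The network is not told the group.

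We show that the outcome depends on which coordinate the group leaves fixed. If it fixes the output, the equivalent examples lie in one class, and a low-dimensional embedding can merge them. If it fixes an input, they lie in $h$ different classes. Their common content must then pass through the parameters that the classes share. We prove that this channel carries about $q^{3/2}$ bits in an endpoint, although the network has order $q^3$ parameters. The table has about $q^2/h$ free entries, so the threshold is $h\approx\sqrt q$.

The negative result is the difficult one. At a fixed observation fraction these endpoints have enough norm, up to logarithms, to store any Latin square. A bound on the capacity of a norm ball is then of little use. The usual counting argument also fails, because some learner does succeed. We use the optimality of the endpoint itself.

**Contributions.**

- Matching exponents for the amount of abelian symmetry that forces generalisation: $0$ for symbol-fixing groups and $1/2$ for row-fixing groups (Theorem 4.1).
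- One-way grokking: a single training set on which every endpoint succeeds in one direction and every endpoint fails in another (Corollary 4.2).
- A deterministic bottleneck theorem for the whole endpoint set, with optimal exponent $3/2$ (Theorem 4.5).

Failure is proved at polynomial precision. We do not exclude that the true label wins by a polynomially small margin (Remark 4.7).

**Paper Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results and derives them from three ingredients, which are proved in Appendix A. Section 5 concludes.

## 2 Related Work

*Endpoint guarantees.* The model, the endpoint set and the carrier method come from Gu et al. (2026), the closest work. We also borrow their split of the hidden matrix at rank about $\sqrt q$ and their use of Maurey sampling. Their proved criterion needs a carrier of cost below $q^{5/4}$. They announce, without proof in that paper, a criterion at cost $o(q^{3/2}/\log q)$. Lemma 4.4 is a self-contained version with a weaker logarithmic factor, and we do not claim its statement as new. Mohamadi et al. (2024) separate kernel methods from small-norm quadratic networks on modular addition. Our lower bound applies to global optima with learned features.

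*Symmetry and representations.* Fourier and representation-theoretic circuits are studied by Nanda et al. (2023), Gromov (2023), Morwani et al. (2024) and He et al. (2026). Our carriers use the same harmonic analysis, but the table need not be a group. Hwang and Park (2026) give evidence that generalisation coincides with the acquisition of task symmetries. We ask which symmetries suffice.

*Direction.* The reversal curse (Berglund et al., 2023) is the failure of a model trained in one direction to answer in the other. Zhu et al. (2024) and Ma et al. (2026) analyse it. Here each direction is trained separately, on the same facts. This is closer to the arrow of time of Papadopoulos et al. (2024), who explain a gap between forward and backward language models through sparsity and computational hardness. Our gap persists under exact global optimisation.

## 3 Symmetric Tasks and the Endpoint Set

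### 3.1 Tasks, conjugates, and symmetries

Let $X=[q]^2$ and $N=q^2$, and let $C:X\to[q]$ be a Latin square. We call its $q$ rows and $q$ columns *vertices*. For fixed $\alpha\in(0,1)$, the mask $\Omega$ is a uniform set of $\lfloor\alpha N\rfloor$ cells, and $T=X\setminus\Omega$.

Permuting the coordinates of the triples $(u,v,C(u,v))$ gives the six *conjugates* of $C$. If $C(u,v)=c$, then *right division* sends $(c,v)$ to $u$, and *left division* sends $(u,c)$ to $v=:u\backslash c$. A mask is a set of triples, so one mask serves all six tasks.

A *symmetry*, or autotopism, is a triple of permutations with $C(g_1u,g_2v)=g_3C(u,v)$. A group of symmetries is *symbol-fixing* if $g_3$ is always the identity, and *row-fixing* if $g_1$ is. By the Latin property, such a group acts freely on each of the other two coordinates.

### 3.2 The minimum-norm endpoint set

Write $\sigma$ for the ReLU. The model of Gu et al. (2026) is
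$$F(u,v)=A\,\sigma\big(W(E_U(u)+E_V(v))\big),$$
with embedding dimension $2q+1$ and width $N$. The *margin* at a cell $x$ is $F_{C(x)}(x)-\max_{c\ne C(x)}F_c(x)$. An *endpoint* minimises the sum of the squared parameters subject to margin at least $1$ on $\Omega$.

Let $\xi_{(u,v)}=e_u+e_v\in\mathbb R^{2q}$, with coordinates indexed by vertices. For a matrix $Z$ with $2q$ columns, let $H_Z$ have $x$-th column $\sigma(Z\xi_x)$. A *network* $(A,Z)$ has score table $F=AH_Z$. Its *units* are the rows of $Z$, and its *cost* is
$$J=\|A\|\,\|Z\|_*.$$
Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. By the reduced-normalisation lemma of Gu et al., every endpoint has the score table of a least-cost network among those of width $N$ with margin at least $1$ on $\Omega$.

We write $a\lesssim b$, or $a\le\tilde O(b)$, if $a\le K_0(\log q)^{K_0}b$ for an absolute constant $K_0$. Throughout, $q$ is large.

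### 3.3 Success and failure

The held-out *confidence* at inverse temperature $\beta$ is
$$\mathrm{Conf}_\beta(F)=\frac1{|T|}\sum_{x\in T}\frac{e^{\beta F_{C(x)}(x)}}{\sum_c e^{\beta F_c(x)}}.$$

**Definition 3.1.** A family of Latin squares is *all-good with margin* if the minimum over endpoints of the fraction of held-out cells with margin at least $1/2$ tends to $1$ in probability. It is *no-good at precision $q^{-\kappa}$* if
$$\sup_{F\text{ endpoint}}\ \sup_{0\le\beta\le q^\kappa}\mathrm{Conf}_\beta(F)\xrightarrow{\ \mathrm P\ }0.$$

The first property implies the all-good phase of Gu et al., and gives $\mathrm{Conf}_\beta\to1$ for all $\beta\ge3\log q$. The second implies that every endpoint has margin below $q^{-\kappa/2}$ on almost all held-out cells, although its training margins are at least $1$.

## 4 Two Thresholds for Symmetry

**Informal Results.** A polylogarithmic amount of symmetry forces generalisation if it preserves the label. If it preserves an input instead, about $\sqrt q$ is sufficient and, in general, necessary. Conjugation exchanges the two kinds of symmetry, so between the thresholds the outcome can depend on which coordinate is predicted.

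### 4.1 The main results

**Theorem 4.1 (Symmetry thresholds).** *There is an absolute constant $K$ such that the following hold as $q\to\infty$, for every fixed $\alpha\in(0,1)$.*

1. *Latin squares with a symbol-fixing abelian group of order $h\ge(\log q)^K$ are all-good with margin.*
2. *Latin squares with a row-fixing abelian group of order $h\ge\sqrt q\,(\log q)^K$ are all-good with margin.*
3. *Let $0<\gamma<1/2$ and $\kappa=(1-2\gamma)/126$. Along $q=2^n$ there are Latin squares $C_q$, independent of $\alpha$, that have a row-fixing cyclic group of order $2^{\lfloor\gamma n\rfloor}$ and are no-good at precision $q^{-\kappa}$.*

**Corollary 4.2 (One-way grokking).** *The squares in part 3 can be chosen so that, for every fixed $\alpha\in(0,1)$, right division and its transpose are all-good with margin, while the other four conjugates are no-good at precision $q^{-\kappa}$.*

The failure is thus not caused by missing information. An endpoint trained for right division on the same triples recovers all but $o(N)$ entries of $C_q$.

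### 4.2 Above the thresholds: two carriers

A *carrier* is a network of width at most $N$ with margin at least $1$ on every cell.

**Lemma 4.3 (Symmetry carriers).** *A symbol-fixing abelian group of order $h$ gives a carrier of cost $\lesssim q^{3/2}/\sqrt h$. A row-fixing one gives a carrier of cost $\lesssim q^2/h$.*

The first carrier uses a hidden matrix of logarithmic rank. The second uses rank about $q/h$, and the nuclear norm charges the square root of that rank.

**Lemma 4.4 (Multiscale notch).** *Let $q^{-1/2}\le\theta\le1$. With probability $1-o(1)$, every network of cost at most $\theta q^{3/2}$ with margin at least $1$ on $\Omega$ has margin at least $1/2$ on all but $\tilde O(\theta^{1/2}N/\alpha)$ cells.*

*Proof of Theorem 4.1, parts 1 and 2.* A carrier is feasible on every mask, so it bounds the cost of every endpoint. Apply Lemma 4.4 with $\theta\lesssim h^{-1/2}$ in part 1 and $\theta\lesssim\sqrt q/h$ in part 2. For large $K$, the exceptional cells number $o(N)$. ∎

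### 4.3 Below the threshold: a bottleneck

Let $q=mk$ with $2\le k\le\log_2q$, and identify rows, columns and symbols with $\mathbb Z_m\times[k]$. A Latin square is *fibred* if
$$C\big((i,a),(j,b)\big)=\big(i+j,\ B_{ij}(a,b)\big)\tag{1}$$
for some Latin squares $B_{ij}$ of order $k$.

*Fibre* $l$ is the set of symbols $\{l\}\times[k]$. *Band* $l$ is the set of $kq$ cells with $i+j=l$, which are exactly the cells labelled in fibre $l$. Let $\mathcal D_l$ be the observed triples in band $l$. Let $F_l$ be the $k\times kq$ restriction of $F$ to fibre $l$ and band $l$, held-out cells included.

**Theorem 4.5 (Bottleneck).** *Fix $0<\varepsilon\le1/10$ and put $\rho=q^{-\varepsilon}$. There are a set $\mathcal A$ of advice strings, depending only on $(q,k,\varepsilon)$, and lists $\mathcal L(\omega,l,\mathcal D_l)$ of $k\times kq$ matrices for $\omega\in\mathcal A$, such that*
$$\log|\mathcal A|\lesssim q^{3/2}\rho^{-6},\qquad \log|\mathcal L(\omega,l,\mathcal D_l)|\lesssim\rho^{1/4}q,$$
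*and the following holds. For every fibred square, every non-empty mask and every endpoint $F$, there is $\omega\in\mathcal A$ with*
$$\operatorname{dist}\big(F_l,\ \mathcal L(\omega,l,\mathcal D_l)\big)\lesssim\rho^{1/8}\sqrt q$$
*for all but $O(m/\log q)$ bands $l$.*

So the scores within a typical band are approximately determined by that band's own examples, by $o(q)$ private bits, and by a short advice string common to all bands.

The proof first uses global optimality to show that the head nearly solves a convex programme whose constraints between fibres carry little dual mass. It then compresses the hidden layer, approximately preserving both the scores and the optimality conditions. The compressed layer is the advice. Finally, monotonicity of the optimality conditions shows that each band has few possible solutions.

*Proof of Theorem 4.1, part 3.* Let $q=2^n$, let $k$ be the largest power of two not exceeding $n$, and put $h=2^{\lfloor\gamma n\rfloor}$. In (1), choose the $B_{ij}$ uniformly and independently, subject only to
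$$B_{i,\,j+m/h}=B_{ij}.$$
Adding $m/h$ to the first coordinates of columns and symbols is a row-fixing symmetry of order $h$. The $m$ blocks in any one band are independent, and each independent block occurs in exactly $h$ bands.

Apply Theorem 4.5 with $\varepsilon=(1/2-\gamma)/7$, so that $q^{-\kappa}=\rho^{1/9}$. Put $\delta=(\log k)^{-1/2}$ and $t=\lceil\log k\rceil$. Fix a mask and an advice string $\omega$. Let $\mathcal B_l$ be the event that some member of $\mathcal L(\omega,l,\mathcal D_l)$ ranks the true label among its top $t$ on at least $\delta kq$ held-out cells of band $l$. Ties are broken in a fixed order.

A filling of the band that satisfies $\mathcal B_l$ is specified by four choices, made in order:

- a set of $\lceil\delta kq\rceil$ held-out cells;
- all labels outside that set, which determine the list;
- a member of the list;
- one of $t$ labels at each cell of the set.

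There are at most $2^{kq}\,k^{(1-\delta)kq}\,e^q\,t^{kq}$ such fillings. The band is uniform over at least $(k/e^2)^{kq}$ fillings, by (E1) of Appendix A.6. Hence, for large $q$,
$$\mathbb P(\mathcal B_l)\le e^q\big(2e^2tk^{-\delta}\big)^{kq}\le e^{-q}.$$

By Finner's inequality (E2), any $\lceil\delta m\rceil$ of these events hold together with probability at most $e^{-\delta mq/h}$. Now $\delta mq/h\gtrsim q^{3/2+7\varepsilon}$, while $\log|\mathcal A|\lesssim q^{3/2+6\varepsilon}$. So the probability that some $\omega$ has at least $\delta m$ bands satisfying $\mathcal B_l$ is at most
$$|\mathcal A|\,2^m\,e^{-\delta mq/h}\le e^{-q^{3/2}}.\tag{2}$$

Suppose no $\omega$ does. Take any endpoint and its advice. Discard the $o(m)$ bands that satisfy $\mathcal B_l$ or are exceptional in Theorem 4.5. In each remaining band, compare $F_l$ with the nearest list member. They differ by more than $\rho^{1/9}$ in some coordinate on at most $\tilde O(\rho^{1/4-2/9}q)=o(q)$ cells. Discard these cells, and also the fewer than $\delta kq$ held-out cells where the list member ranks the truth in its top $t$.

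At each held-out cell that is left, $t$ rivals score at least $F_{C(x)}(x)-2q^{-\kappa}$. The true label therefore has softmax probability at most $e^2/t$ for every $0\le\beta\le q^\kappa$. Only $o(N)$ cells were discarded, so $\mathrm{Conf}_\beta(F)=o(1)$ uniformly in $F$ and $\beta$.

Finally, average (2) over the masks of each size and sum over the sizes. By Markov's inequality, for all but an $o(1)$ fraction of the squares, the bad event has probability at most $e^{-q}$ over the mask, at every mask size. Let $C_q$ be any such square. ∎

*Proof of Corollary 4.2.* A row-fixing group of $C_q$ is a symbol-fixing group of its right division, so part 1 applies.

Left division sends $((i,a),(l,e))$ to $(l-i,\ a\backslash e)$, where the second division is taken in $B_{i,l-i}$. After renaming $i$ as $-i$, this square has the same law as $C_q$. So almost every choice of blocks makes both squares no-good at precision $q^{-\kappa}$.

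Renaming rows and transposing only permute the columns of $Z$. They preserve costs and margins, which settles the remaining conjugates. ∎

**Remark 4.6 (The exponent $3/2$ is optimal).** Suppose Theorem 4.5 held with $q^{3/2-c}$ bits of advice for some small $c>0$. The proof above would then give failure at $h\approx q^{(1+c)/2}$, contradicting part 2.

**Remark 4.7 (What remains open).** Part 3 does not bound strict argmax accuracy, which corresponds to $\beta=\infty$. An endpoint could conceivably rank the true label first by a margin below $q^{-\kappa/2}$. We also do not determine the optimal $K$, or the threshold for symmetries that move all three coordinates.

## 5 Conclusion

Whether minimum-norm endpoints generalise with margin is determined neither by the information in the training set nor by the abstract symmetry group of the task. It also depends on which coordinate is predicted. Symmetry within a class is cheap to exploit. In a fibred square, redundancy across fibres must pass through about $q^{3/2}$ shared bits, and a global optimum can fail to use it. Any classification of the Latin squares that grok with margin must therefore distinguish a square from its conjugates.

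## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- L. Berglund et al. The reversal curse: LLMs trained on "A is B" fail to learn "B is A". arXiv:2309.12288, 2023.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- Z. Gu, L. Zhao, T. Ma, H. Zhang, W. Su, Y. Cao and Y. Hu. Mapping the solution-set structure of grokking on Latin squares. arXiv:2610.35036, 2026.
- J. He, L. Wang, F. Zhang, S. Chen and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.
- H. Hwang and Y. Park. Intrinsic task symmetry drives generalization in algorithmic tasks. arXiv:2603.01968, 2026.
- J. H. van Lint and R. M. Wilson. *A Course in Combinatorics*, 2nd ed., 2001.
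- X. Ma, Y. Huang, H. Zhu and S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.
- M. A. Mohamadi, Z. Li, L. Wu and D. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. *ICML*, 2024.
- D. Morwani et al. Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*, 2024.
- N. Nanda et al. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- V. Papadopoulos, J. Wenger and C. Hongler. Arrows of time for large language models. *ICML*, 2024.
- A. Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Zhu et al. Towards a theoretical understanding of the "reversal curse" via training dynamics. arXiv:2405.04669, 2024.

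## A Proofs

### A.1 Energy, sampling, and lookups

**Energy.** Put $\mathcal E(A,Z)=\frac12\|A\|^2+q^{3/2}\|Z\|_*$. The rescaling $(A/t,tZ)$ preserves scores, and the least energy over $t>0$ is $\frac32qJ^{2/3}$. A suitably scaled endpoint therefore minimises energy among feasible networks of width $N$. Call this minimum $\mathcal E_*$.

Energy is subadditive when two networks are added by stacking their units. After rescaling, so is $J^{2/3}$. By Young's inequality, for $\rho>0$, a network of cost $\lesssim\sqrt q\,y$ can be scaled so that
$$\mathcal E\le \frac{y^2}{2\rho^2}+\tilde O(\rho N).\tag{3}$$

**Sampling.** Given probabilities $p_i$ on the units, a *sampling matrix* $S$ has $M$ independent rows, each equal to $e_i^\top/\sqrt{Mp_i}$ with probability $p_i$. Then $SH_Z=H_{SZ}$, and $\mathbb E\|SG\|^2\le\|G\|^2$ for every $G$. If the rows of $G$ vanish where $p_i=0$, Maurey's variance computation gives
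$$\mathbb E\|BS^\top SG-BG\|^2\le\frac1M\sum_{i:\,p_i>0}\frac{\|Be_i\|^2\|e_i^\top G\|^2}{p_i}.\tag{4}$$

**Lemma A.1 (Phase sampling).** *Let $(a,t)\in\mathbb C^q\times\mathbb R^{2q}$ be random, with $\mathbb E|a_c|^2\le s_c^2$, with $\|t\|_\infty\lesssim1$, and with $t$ in a fixed subspace of dimension at most $r$, where $r\ge1$. Put*
$$G_c(u,v)=\operatorname{Re}\mathbb E\big[a_ce^{\mathrm i(t_u+t_v)}\big].$$
*For every integer $w\ge1$, some network of width $w$ and cost $\lesssim\sqrt{qr}\,\|s\|$ satisfies $|F_c(x)-G_c(x)|\lesssim s_c/\sqrt w$ for all $c,x$.*

*Proof.* Choose $1\le b\lesssim1$ with $2\|t\|_\infty\le b$. For $|y|\le b$, Taylor's formula gives
$$e^{\mathrm iy}=e^{-\mathrm ib}\sigma(1)+\mathrm ie^{-\mathrm ib}\sigma(y+b)-\int_{-b}^be^{\mathrm i\phi}\sigma(y-\phi)\,d\phi.$$
Since $\mathbf 1^\top\xi_x=2$, it follows that $G_c(x)=\mathbb E[a'_c\,\sigma(z^\top\xi_x)]$. Here $a'$ is real, $\mathbb E(a'_c)^2\lesssim s_c^2$, $\|z\|_\infty\le b$, and $z$ lies in a fixed subspace of dimension at most $r+1$.

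Replace $a'_c$ by zero when $|a'_c|>s_c\sqrt w$. This changes the expectation by $\lesssim s_c/\sqrt w$. Now average $w$ independent samples. Bernstein's inequality and a union bound give the error bound with probability at least $3/4$. Markov's inequality gives $\|A\|^2\lesssim\|s\|^2/w$ with probability at least $3/4$. Finally, $\|Z\|_*\le\sqrt{r+1}\,\|Z\|\lesssim\sqrt{rqw}$. ∎

**Lemma A.2 (Functions of a sum).** *Let $\iota$ map the vertices to an abelian group of order at most $q^2$, and let $G_c(u,v)=f_c(\iota(u)+\iota(v))$ with $f_c$ real. Then Lemma A.1 applies with $r\lesssim1$ and $s_c=\|f_c\|$.*

*Proof.* Take a uniform character $\chi$ and put $a_c=\sum_gf_c(g)\overline{\chi(g)}$. Fourier inversion gives the representation, and Parseval's identity gives $\mathbb E|a_c|^2=\|f_c\|^2$.

Binary expansion in each cyclic factor writes every group element as a subset sum of $O(\log q)$ fixed elements. Thus $\chi\circ\iota=e^{\mathrm it}$, where $t$ is a combination of $O(\log q)$ fixed zero-one vectors with coefficients in $[0,2\pi)$. ∎

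**Lemma A.3 (Lookup).** *For every $d:X\to[0,\infty)$, some network of width $\lesssim q$ and cost $\lesssim\sqrt q\,\|d\|$ has $F_{C(x)}(x)\ge d(x)$, and $F_c(x)\le0$ for $c\ne C(x)$. In particular $\mathcal E_*\lesssim N$.*

*Proof.* Let $n_c$ be the norm of $d$ on the $q$ cells labelled $c$. Apply Lemma A.2 on $\mathbb Z_q^2$ to
$$G_c(x)=\big(d(x)+2n_c/\sqrt q\big)\mathbf 1\{C(x)=c\},$$
for which $s_c\le3n_c$. A width $\lesssim q$ makes the error at most $n_c/\sqrt q$. One more unit, of cost at most $\|d\|$, subtracts the constant $n_c/\sqrt q$ from each class $c$. For the last claim take $d\equiv1$. ∎

**Lemma A.4 (Repair).** *Let $(A,Z)$ have width at most $N+q$, cost $\lesssim q^{3/2}$, and margin at least $1-d(x)$ on $\Omega$, where $d\ge0$. For $q^{-1/3}\le\rho\le1$,*
$$\mathcal E_*\le\mathcal E(A,Z)+\frac{\|d\|^2}{2\rho^2}+\tilde O(\rho N).$$

*Proof.* We first free some width. Pad to $N+q$ units. Choose $w\lesssim q$ that exceeds the width in Lemma A.3 by $q+1$. Delete the $w$ units with the smallest values of
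$$\|Ae_i\|^2/\|A\|^2+\|e_i^\top Z\|^2/\|Z\|^2,$$
reading $0/0$ as $0$. This does not raise the energy. The deleted part $(A^\circ,Z^\circ)$ satisfies
$$\|A^\circ\|\|Z^\circ\|\le(w/N)\|A\|\|Z\|\lesssim\sqrt q.$$

The deletion changes each score by at most
$$\nu_c(u,v)=\|e_c^\top A^\circ\|\big(\|Z^\circ e_u\|+\|Z^\circ e_v\|\big).$$
The table $\nu$ is computed by one unit of cost $\lesssim\sqrt q$. After subtracting it, no score has risen, and the true score has fallen by at most $2\nu_{C(x)}(x)$. The Latin property gives
$$\sum_x\nu_{C(x)}(x)^2\le2\|A^\circ\|^2\|Z^\circ\|^2\lesssim q.$$

Add the lookup for $d(x)+2\nu_{C(x)}(x)$. The result is feasible and has width at most $N$. The added part has cost $\lesssim\sqrt q\,\|d\|+q$. The first term contributes energy as in (3), and the second contributes $\lesssim q^{5/3}\le\rho N$. ∎

### A.2 The symmetry carriers

*Proof of Lemma 4.3.* Let $\Gamma$ be the group and put $n=q/h$. It suffices to approximate $\mathbf 1\{C(x)=c\}$ within $1/4$ and then double the head. Both constructions have polylogarithmic width.

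**Symbol-fixing groups.** Choose orbit representatives $u_i$ for the rows and $v_j$ for the columns. Map the vertices to $\mathbb Z_n^2\times\Gamma$ by
$$\iota(gu_i)=(i,0,g),\qquad\iota(gv_j)=(0,j,-g).$$
Two cells have the same sum exactly when they lie in one orbit. Each symbol occupies $n$ orbits. Lemma A.2 therefore applies with $s_c=\sqrt n$, and gives cost $\lesssim q\sqrt n$.

**Row-fixing groups.** We test whether $v=u\backslash c$ by random fingerprints. Define $\varphi(gv_j)=\chi(g)\epsilon_j$, where $\chi$ is a uniform character and the $\epsilon_j$ are independent signs. Then $\mathbb E\,\varphi(v)\overline{\varphi(v')}=\mathbf 1\{v=v'\}$. By Hoeffding's inequality, there are $\ell=O(\log q)$ realisations $(\varphi_i,\chi_i)$ such that
$$G_c(u,v)=\frac1\ell\sum_i\operatorname{Re}\,\varphi_i(v)\overline{\varphi_i(u\backslash c)}$$
is everywhere within $1/8$ of $\mathbf 1\{C(u,v)=c\}$.

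Let $c_1,\dots,c_n$ represent the symbol orbits. Since $u\backslash(gc_j)=g(u\backslash c_j)$, we have $\varphi_i(u\backslash gc_j)=\chi_i(g)\varphi_i(u\backslash c_j)$. Draw $(i,j)$ uniformly and set
$$e^{\mathrm it_u}=\overline{\varphi_i(u\backslash c_j)},\qquad e^{\mathrm it_v}=\varphi_i(v),\qquad a_{gc_j}=n\overline{\chi_i(g)},$$
with phases in $[0,2\pi)$ and with $a$ zero off the orbit of $c_j$. Lemma A.1 applies with $r=\ell n$ and $s_c=\sqrt n$, and gives cost $\lesssim qn$. ∎

### A.3 The multiscale notch

*Proof of Lemma 4.4.* Scale so that $\|Z\|_*=\sqrt q$ and $\|A\|\le\theta q$.

**Step 1: a short list of feature maps.** Let $n$ be maximal with $2^n\le\theta q$. For $0\le j\le n$, let $Z^{(j)}$ be the SVD truncation of $Z$ at rank $2^j-1$, and put $Z^{(n+1)}=Z$. Then $\|Z^{(j+1)}-Z^{(j)}\|^2\le q/2^j$. With $D_j=H_{Z^{(j+1)}}-H_{Z^{(j)}}$, we get
$$F=\sum_{j=0}^nAD_j,\qquad\|D_j\|^2\le2N/2^j.$$

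Take sampling matrices $S_j$ with $M_j=\lceil\theta^{3/2}N/2^j\rceil$ rows and
$$p_i=\frac{\|Ae_i\|^2}{2\|A\|^2}+\frac{\|e_i^\top Z\|^2}{2\|Z\|^2}.$$
By (4), the expected squared error at each level is at most $4\theta^{1/2}N$. Concatenate the $AS_j^\top$ into $B$ and stack the $S_jD_j$ into $\psi$. Some outcome satisfies
$$\|F-B\psi\|^2\lesssim\theta^{1/2}N,\qquad\|B\|^2\lesssim\theta^2N,\qquad\|\psi\|^2\lesssim N.$$

The matrix $\psi$ is determined by the leading $2^n$ right singular vectors of $Z$, by $M_j2^{j+1}$ coordinates for each $j<n$, and by the $2qM_n$ entries of $S_nZ$. These are $\lesssim\theta^{1/2}N$ polynomially bounded numbers. Rounding them to a fixed inverse power of $q$ preserves the three estimates. So $\psi$ lies in a fixed list of log-size $\lesssim\theta^{1/2}N$.

**Step 2: a short list of heads.** Let $X'$ be the set of cells with
$$\|F(x)-B\psi(x)\|_\infty\le1/16\quad\text{and}\quad\|\psi(x)\|^2\le1/\theta.$$
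It omits $\lesssim\theta^{1/2}N$ cells.

We use the perceptron argument. Start from $B'=0$. While some $x\in X'$ and some $c$ have $|e_c^\top(B-B')\psi(x)|>1/16$, add $\pm(\theta/16)e_c\psi(x)^\top$ to $B'$, with the sign of the discrepancy. Each step lowers $\|B-B'\|^2$ by at least $\theta/256$, so there are $\lesssim\theta N$ steps.

Thus $(X',B'\psi)$ lies in a mask-independent list of log-size $\lesssim\theta^{1/2}N$, and $B'\psi$ is within $1/8$ of $F$ on $X'$.

**Step 3: the mask.** Consider the cells of $X'$ where $B'\psi$ has margin below $3/4$. This set avoids $\Omega$, and it contains every cell of $X'$ where $F$ has margin below $1/2$. A fixed set of $y$ cells avoids $\Omega$ with probability at most $e^{-\alpha y/2}$. A union bound over the list finishes the proof. ∎

### A.4 The interaction of two perturbations

Let $Z=Z_0+\Delta$. For a unit whose rows in $Z_0$ and $\Delta$ are $z$ and $t$, define the corresponding rows of matrices $U$ and $V$ by
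$$U(u,v)=\sigma(z_u+t_u+z_v)-\sigma(z_u+z_v),$$
$$V(u,v)=\sigma(z_u+z_v+t_v)-\sigma(z_u+z_v).$$
The *interaction* is $I=H_Z-H_{Z_0}-U-V$. The next lemma bounds it by the features of a hidden matrix as small as $\Delta$, however large $Z_0$ is.

**Lemma A.5.** *There is a matrix $Z'$, each of whose columns is no longer than the corresponding column of $\Delta$, such that $I^\top I\preceq O(\log^4q)\,H_{Z'}^\top H_{Z'}$.*

*Proof.* We use the standard decomposition of the greater-than matrix. Let $\ell=\lceil\log_22q\rceil$. For any real numbers $\phi_u,\phi_v$ attached to the vertices,
$$\mathbf 1\{\phi_u>\phi_v\}=\ell\,\mathbb E[f(u)g(v)]\tag{5}$$
for suitable random functions $f,g$ with values in $\{0,\pm1\}$.

To see this, replace the numbers by $\ell$-digit binary ranks, giving equal numbers equal ranks. Pick a uniform digit position, and give the possible prefixes before it independent signs. Let $f(u)$ be the sign of its prefix if its digit is $1$, and zero otherwise. Define $g(v)$ in the same way with digit $0$. Only the first differing digit contributes, which proves (5). Weak inequalities follow by perturbing the numbers.

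For one unit,
$$I(u,v)=t_u\int_0^1\Big(\mathbf 1\{z_u+st_u>-z_v-t_v\}-\mathbf 1\{z_u+st_u>-z_v\}\Big)\,ds.$$
Use this formula where $|t_u|\le|t_v|$, and its mirror image where $|t_u|>|t_v|$. This gives four terms. Each is an average over $s$ of $\min(|t_u|,|t_v|)$, times a sign depending on one vertex, times two comparisons. Applying (5) independently to the two comparisons yields
$$I(u,v)=4\ell^2\,\mathbb E[f(u)g(v)]\,\min(|t_u|,|t_v|),$$
again with $f,g\in\{0,\pm1\}$.

Put $y_u=f(u)|t_u|$ and $y_v=g(v)|t_v|$. Then
$$f(u)g(v)\min(|t_u|,|t_v|)=\tfrac12\big(|y_u+y_v|-|y_u-y_v|\big).$$
Writing each absolute value as two ReLUs gives $I(x)=8\ell^2\,\mathbb E[\pm\sigma(y^\top\xi_x)]$. Here $y$ takes finitely many values, and $|y|\le|t|$ coordinatewise.

Let $Z'$ have a row $\sqrt{\mathbb P(y)}\,y^\top$ for every unit and every value of $y$. The column bound is immediate. Jensen's inequality gives $\|I\lambda\|^2\le64\ell^4\|H_{Z'}\lambda\|^2$ for all $\lambda$. ∎

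### A.5 The bottleneck theorem

*Proof of Theorem 4.5.* Scale the endpoint $(A,Z)$ to have energy $\mathcal E_*$. By Lemma A.3,
$$\|A\|^2\lesssim N,\qquad\|Z\|\le\|Z\|_*\lesssim\sqrt q.$$
A subscript $l$ restricts a head to the rows in fibre $l$, and a feature matrix or function of cells to band $l$. Each vertex meets $k\lesssim1$ cells of a band. So a unit $z$ has features of norm $\lesssim\|z\|$ on each band.

**Step 1: cheap features that absorb the interaction.** Let $Z_0$ be the SVD truncation of $Z$ at rank $r=\lceil\sqrt q/\rho^4\rceil$, and put $\Delta=Z-Z_0$. Then
$$\|\Delta\|_{\rm op}\lesssim\rho^4,\qquad\|\Delta\|^2\lesssim\rho^4\sqrt q.\tag{6}$$
Take $U,V,I,Z'$ from Appendix A.4. Let $S'$ sample $\lceil\sqrt q\rceil$ rows of $Z'$, with probabilities proportional to their squared norms. Every row of $S'Z'$ has squared norm $\lesssim\rho^4$. By the matrix Chernoff bound (E3), some outcome satisfies, for all $l$,
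$$\tfrac12H_{Z',l}^\top H_{Z',l}-\tilde O(\rho^4)\mathrm{Id}\ \preceq\ H_{S'Z',l}^\top H_{S'Z',l}\ \preceq\ 2H_{Z',l}^\top H_{Z',l}+\tilde O(\rho^4)\mathrm{Id}.$$

Put $Y=S'Z'/\rho$, or $Y=0$ if $Z'=0$. Summing row norms gives $\|Y\|_*\lesssim\rho\sqrt q$. The diagonal of the upper bound, together with (6), shows that every column of $H_Y$ has norm $\lesssim\rho$. The lower bound and Lemma A.5 give
$$I_l^\top I_l\preceq\tilde O(1)\big(\rho^2H_{Y,l}^\top H_{Y,l}+\rho^4\mathrm{Id}\big).$$
So $I_l$ factors through the stacked matrix $(\rho H_{Y,l};\rho^2\mathrm{Id})$ by a map of operator norm $\lesssim1$. That is,
$$I_l=P_lH_{Y,l}+Q_l,\qquad\|P_l\|_{\rm op}\lesssim\rho,\qquad\|Q_l\|_{\rm op}\lesssim\rho^2.\tag{7}$$

**Step 2: a convex programme that the endpoint nearly solves.** Over heads $A',A''$, slacks $d\in\mathbb R^\Omega$ and a scalar $\eta$, minimise
$$\tfrac12\big(\|A'\|^2+\|A''\|^2+\rho^{-2}\|d\|^2+\rho^{-2}q\eta^2\big).$$
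With $F'=A'H_Z+A''H_Y$, the constraints are
$$F'_{C(x)}(x)-F'_c(x)+d(x)+\eta\,\mathbf 1\{c\text{ is outside the fibre of }C(x)\}\ge1\tag{8}$$
for $x\in\Omega$ and $c\ne C(x)$. Call a constraint *outer* if the indicator is $1$, and *inner* otherwise. The point $(A,0,0,0)$ is feasible, so $\mathrm{OPT}\le\frac12\|A\|^2$.

From now on, $A',A'',d,\eta$ denote the optimum. Let $\lambda_{xc}\ge0$ be its multipliers, and put $\Lambda=\sum\lambda_{xc}(e_{C(x)}-e_c)e_x^\top$. Stationarity gives
$$A'=\Lambda H_Z^\top,\quad A''=\Lambda H_Y^\top,\quad d(x)=\rho^2\sum_c\lambda_{xc},\quad q\eta=\rho^2\sum_{\rm outer}\lambda_{xc}.\tag{9}$$
In particular $d\ge0$ and $\eta\ge0$. Extend $d$ by zero outside $\Omega$.

Apply Lemma A.2 on $\mathbb Z_m$ to the indicator of the correct fibre. Average the head within each fibre and double it. The resulting network has polylogarithmic width and cost $\lesssim q$. Its scores are constant on fibres, and the correct fibre leads by at least $1$.

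Add $\eta$ times this network to $F'$, scaled as in (3) with $y=\sqrt q\,\eta$. The sum has width at most $N+q$, energy $\lesssim N$, and margin at least $1-d(x)$ on $\Omega$. Lemma A.4 and the bound on $\|Y\|_*$ give
$$\tfrac12\|A\|^2+q^{3/2}\|Z\|_*=\mathcal E_*\le\mathrm{OPT}+q^{3/2}\|Z\|_*+\tilde O(\rho N).$$
Thus $(A,0,0,0)$ is within $\tilde O(\rho N)$ of optimal. The objective is half a squared Hilbert norm and the feasible set is convex, so
$$\|A'-A\|^2+\|A''\|^2+\rho^{-2}\|d\|^2+\rho^{-2}q\eta^2\lesssim\rho N.\tag{10}$$

The inner multipliers contribute a block-diagonal part of $\Lambda$, with $k\times kq$ blocks $\Lambda_l$. Let $O_l$ be the rows in fibre $l$ of the outer part, and let $\mu_l$ be the sum of the absolute entries of $O_l$. By (9) and (10),
$$\sum_l\|\Lambda_l\|^2\lesssim N/\rho,\qquad\sum_l\mu_l\lesssim q^{3/2}/\sqrt\rho,\qquad\|d\|^2\lesssim\rho^3N.\tag{11}$$

**Step 3: compressing the hidden layer.** Put $G=H_{Z_0}+U+V=H_Z-I$. Let $S$ be a sampling matrix with $M=\lceil q/\rho^2\rceil$ rows and $p_i=\|e_i^\top Z\|^2/\|Z\|^2$. The rows of $Z_0$ and $\Delta$ are orthogonal projections of those of $Z$, so row $i$ of $G_l$ has norm $\lesssim\|e_i^\top Z\|$. By (4), every fixed $B$ satisfies
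$$\mathbb E\|BS^\top SG_l-BG_l\|^2\lesssim\rho^2\|B\|^2.\tag{12}$$

Next we sparsify, in the manner of Achlioptas and McSherry (2007). Let $t_{jw}$ be the entry of $S\Delta$ at unit $j$ and vertex $w$, and put
$$\pi_{jw}=\min\{1,\ Mt_{jw}^2/\rho^3+1/q\}.$$
Given $S$, let the $\zeta_{jw}$ be independent, equal to $1/\pi_{jw}$ with probability $\pi_{jw}$ and to zero otherwise. For $x=(u,v)$ define
$$\widehat G_{jx}=(SH_{Z_0})_{jx}+\zeta_{ju}(SU)_{jx}+\zeta_{jv}(SV)_{jx},\qquad E=\widehat G-SG.$$

We have $|(SU)_{jx}|\le|t_{ju}|$, $|(SV)_{jx}|\le|t_{jv}|$ and $t_{jw}^2\operatorname{Var}\zeta_{jw}\le\rho^3/M$. Summing variances, conditionally on $S$ and for fixed matrices $L$ and $B$, gives
$$\mathbb E\|LE_l^\top\|^2\le2k\rho^3\|L\|^2,\qquad\mathbb E\|BE_l\|^2\le2k\rho^3\|B\|^2,\qquad\mathbb E\|E_l\|^2\le2kq\rho^3.\tag{13}$$

Stack $\Psi=(\widehat G;H_Y)$ and $\bar Z=(SZ_0;Y)$, and put
$$a_l=(A_lS^\top,\ A_lP_l),\qquad b_l=(A'_lS^\top,\ A''_l+A'_lP_l),\qquad g_l=O_lH_{\bar Z}^\top.$$
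We claim that the following bounds hold in expectation, on average over $l$:
$$\begin{gathered}
\|F_l-a_l\Psi_l\|+\|F'_l-b_l\Psi_l\|+\|b_l-\Lambda_l\Psi_l^\top-g_l\|\lesssim\rho\sqrt q,\\
\|a_l-b_l\|\lesssim\sqrt{\rho q},\qquad\|a_l\|+\|\Psi_l\|\lesssim\sqrt q,\\
\|\Lambda_l\|+\mu_l\lesssim\sqrt{q/\rho},\qquad\|d_l\|\lesssim\rho^{3/2}\sqrt q.
\end{gathered}\tag{14}$$

The third line is (11). The second follows from (7), (10), (13), and the bound $\|G_l\|+\|H_{Y,l}\|\lesssim\sqrt q$.

For the first line, (7) gives
$$F_l-a_l\Psi_l=(A_lG_l-A_lS^\top SG_l)-A_lS^\top E_l+A_lQ_l.$$
By (7), (12) and (13), this has expected norm $\lesssim\rho\|A_l\|$. The same identity holds for $F'_l-b_l\Psi_l$, with $A'_l$ in place of $A_l$.

For the remaining term, (9) gives
$$b_l-\Lambda_l\Psi_l^\top-g_l=\Big(\big[\Lambda_lI_l^\top+O_l(H_Z-H_{Z_0})^\top\big]S^\top-\Lambda_lE_l^\top,\ \ A'_lP_l\Big),$$
and (7) and (9) give
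$$\Lambda_lI_l^\top=(A''_l-O_lH_Y^\top)P_l^\top+\Lambda_lQ_l^\top.$$
The columns of $H_Y$ have norm $\lesssim\rho$, and those of $H_Z-H_{Z_0}$ have norm $\lesssim\rho^4$. The expected norm of the remaining term is therefore
$$\lesssim\rho\|A''_l\|+\rho^2\mu_l+\rho^{3/2}\|\Lambda_l\|+\rho\|A'_l\|.$$
Its average over $l$ is $\lesssim\rho\sqrt q$. This proves the claim.

By (6), the expected number of non-zero $\zeta_{jw}$ is at most $M\rho^{-3}\|\Delta\|^2+2M\lesssim q^{3/2}/\rho$. Using Markov's inequality, fix an outcome that satisfies this count and the averaged bounds (14), up to constants. A second use of Markov's inequality, losing a factor $\log q$, gives (14) for all but $O(m/\log q)$ individual bands. Call these bands *regular*. Also $\|\bar Z\|\lesssim\sqrt q$, because $\|SZ\|=\|Z\|$.

The pair $(\Psi,\bar Z)$ is determined by:

- the $r$ leading right singular vectors of $Z$;
- the $Mr$ coordinates of $SZ_0$ in that basis;
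- the matrix $Y$;
- the positions with $\zeta_{jw}\ne0$, and the values $t_{jw},\zeta_{jw}$ there.

These are $\lesssim q^{3/2}\rho^{-6}$ polynomially bounded numbers. Round them to a fixed inverse power of $q$, and recompute $\Psi$, $\bar Z$ and $g_l$. On regular bands every matrix multiplying $\Psi_l$ or $H_{\bar Z}$ is polynomially bounded, so (14) survives. The rounded data form the advice $\omega$. This defines $\mathcal A$, with the stated size.

**Step 4: the outer constraints carry few bits.** Fix $\omega$. Call a vertex *heavy* if its column in $\bar Z$ has norm above $q^{1/3}$. There are $\lesssim q^{1/3}$ heavy vertices. Let $\mathcal V$ be spanned by $\sigma(\bar Ze_w)$ for heavy $w$, and by $\sigma(\bar Z\xi_x)$ for cells with two heavy vertices. Then $\dim\mathcal V\lesssim q^{2/3}$. Since $\sigma$ is $1$-Lipschitz, each column of $H_{\bar Z}$ is a vector of $\mathcal V$ plus a remainder of norm at most $2q^{1/3}$. Both parts are determined by $\omega$.

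On a regular band, each row of $g_l$ is thus a polynomially bounded vector of $\mathcal V$, plus a combination of remainders with total absolute weight $\lesssim\sqrt{q/\rho}$. Round the first part. By Maurey sampling, approximate the second with $\lceil q^{2/3}/\rho^3\rceil$ terms of a fixed common weight, each a signed remainder or zero. The error is $\lesssim\rho\sqrt q$.

Hence $g_l$ is within $\tilde O(\rho\sqrt q)$ of a point of a set $\mathcal N(\omega)$ with
$$\log|\mathcal N(\omega)|\lesssim q^{2/3}\rho^{-3}\le\rho^{1/4}q.$$
The last inequality uses $\varepsilon\le1/10$.

**Step 5: each band has few solutions.** Run Steps 1–4 for every fibred square, mask and endpoint. Consider two runs in which band $l$ is regular, and which have the same $\omega$, the same $\mathcal D_l$ and the same point of $\mathcal N(\omega)$. Their squares and masks may differ in all other bands. Mark the runs by superscripts $1$ and $2$, and write $\partial$ for the first minus the second.

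The two runs have the same inner constraints in band $l$. If $\lambda^1_{xc}>0$ for such a constraint, complementary slackness in (8) shows that the score gap in run 1 is $1-d^1(x)\le1$. In run 2 it is at least $1-d^2(x)$. Therefore
$$\langle\Lambda^1_l,\partial F'_l\rangle\le\|\Lambda^1_l\|\,\|d^2_l\|\lesssim\rho q.$$
Adding the same inequality with the runs exchanged gives $\langle\partial\Lambda_l,\partial F'_l\rangle\le\tilde O(\rho q)$.

By (14) and Step 4,
$$\langle\partial\Lambda_l\Psi_l^\top,\partial b_l\rangle=\langle\partial\Lambda_l,\partial b_l\Psi_l\rangle\le\tilde O(\sqrt\rho\,q),\qquad\|\partial b_l-\partial\Lambda_l\Psi_l^\top\|\lesssim\rho\sqrt q.$$
It follows that
$$\|\partial b_l\|^2\le\|\partial b_l-\partial\Lambda_l\Psi_l^\top\|^2+2\langle\partial\Lambda_l\Psi_l^\top,\partial b_l\rangle\lesssim\sqrt\rho\,q.$$
The second line of (14) now gives $\|\partial a_l\|\lesssim\rho^{1/4}\sqrt q$.

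Given $(\omega,l,\mathcal D_l)$, choose one reference head $a^*$ for each point of $\mathcal N(\omega)$ that occurs in a run with band $l$ regular. Every such run has $\|a_l-a^*\|\lesssim\rho^{1/4}\sqrt q$ for its reference head.

Since $\|\Psi_l\|^2\lesssim q$, at most $\tilde O(\rho^{1/4}q)$ singular values of $\Psi_l$ exceed $\rho^{-1/8}$. Round the components of $a_l-a^*$ along the corresponding left singular vectors, and discard the other components. The result $\tilde a$ ranges over a set of log-size $\lesssim\rho^{1/4}q$, and
$$\|F_l-(a^*+\tilde a)\Psi_l\|\lesssim\rho\sqrt q+\rho^{-1/8}\rho^{1/4}\sqrt q\lesssim\rho^{1/8}\sqrt q.$$
Let $\mathcal L(\omega,l,\mathcal D_l)$ consist of the zero matrix and all the matrices $(a^*+\tilde a)\Psi_l$. ∎

### A.6 External results used

Besides the reduced-normalisation lemma quoted in Section 3.2 and the scalar inequalities of Hoeffding and Bernstein, the proofs use three published results.

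**(E1)** (van Lint and Wilson, 2001, Chapter 17.) There are at least $(k!)^{2k}/k^{k^2}\ge(k/e^2)^{k^2}$ Latin squares of order $k$.

**(E2)** (Finner, 1992.) Let events $\mathcal B_l$ be functions of independent random variables, with each variable entering at most $h$ events. Then $\mathbb P(\bigcap_l\mathcal B_l)\le\prod_l\mathbb P(\mathcal B_l)^{1/h}$.

**(E3)** (Tropp, 2012, Theorem 1.1.) Let $\Sigma$ be a sum of independent positive semidefinite $D\times D$ matrices of operator norm at most $1/n$, with $\mathbb E\Sigma=\mathrm{Id}$. Then $\frac12\mathrm{Id}\preceq\Sigma\preceq2\,\mathrm{Id}$ with probability at least $1-2De^{-n/8}$.

For summands of operator norm at most $b$ and arbitrary mean, add $n$ deterministic summands $b\,\mathrm{Id}$ and conjugate by $(\mathbb E\Sigma+nb\,\mathrm{Id})^{-1/2}$. With the same probability,
$$\tfrac12\mathbb E\Sigma-nb\,\mathrm{Id}\preceq\Sigma\preceq2\,\mathbb E\Sigma+nb\,\mathrm{Id}.$$
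Step 1 of Appendix A.5 uses this form with $n=O(\log q)$.
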